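Claude

*Autonomous unpublished manuscript*

UDC 517.977.57+517.978.4

# A SHORT PROOF OF KHLOPIN'S ROUGHNESS CRITERION FOR EVASION ON AN INFINITE HORIZON

We consider the abstract pursuit-evasion game with a closed target set, in which the evader chooses a compact bundle inside a fixed compact set of trajectories in a metric space. Khlopin's theorem states that some fixed neighbourhood of the target can be evaded for arbitrarily long times if and only if, in the extended game, the target can be evaded forever. We give a short direct proof, in which the neighbourhood is defined by an explicit formula. The proof also closes a gap in the original argument.

*Keywords*: extension of a game problem, infinite horizon pursuit-evasion, rough value, Vietoris topology.

**Introduction.**

A maximizing sequence of controls need not have an admissible limit. The classical remedy is to extend the problem by adding the missing limits; see L. C. Young [1] and J. Warga [2]. In the differential games of N. N. Krasovskii and A. I. Subbotin [3], an infinite horizon gives this difficulty a concrete form: the evader may be able to postpone capture as long as he likes without being able to prevent it.

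A. G. Chentsov and D. V. Khlopin [4] constructed extensions of games in which one player knows the other's choice beforehand. Khlopin [5] carried the construction over to an infinite horizon. For a closed target and compact bundles inside a compact set of trajectories, his main result [5, Theorem 2] says that the extended game admits perpetual evasion exactly when the infinite value of the original game survives some enlargement of the target to a neighbourhood. We know of no other proof of this theorem.

The substantial part is to construct the enlarged target. In [5] this is done in the space of trajectories. The evading bundle is separated from the set of captured trajectories by Vedenisov's theorem. The separating function becomes the payoff of an auxiliary game, a maximin theorem is applied to that game, and a sublevel set of the function is carried back to the space of positions. This argument needs the set of captured trajectories to be closed, which can fail (Example 1 below).

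Here all these steps are replaced by one formula: at time $t$, thicken the target by half its distance from the evading bundle at time $t$. The conclusion then follows from the definition of the Vietoris topology. For the converse we keep Khlopin's compactness idea and write it with nested closed sets, so that no metric on trajectories or bundles is needed.

The tools are classical. Halving a distance is the usual way to separate sets in a metric space. Positive time-dependent tolerances on a half-line appear, for example, in the relaxation theorem of B. Ingalls, E. D. Sontag and Y. Wang [6], and [5] itself notes that the margin of evasion may depend on time.

**Definitions and notation.**

Let $\mathbf T=[0,\infty)$, let $\mathbf X$ be a metric space, and give $\mathbf T\times\mathbf X$ the sum metric. Fix a set $\mathbf K\subset C(\mathbf T,\mathbf X)$ that is compact in the compact-open topology. A *bundle* is a nonempty compact (equivalently, closed) subset of $\mathbf K$. The set of all bundles is denoted by $\operatorname{comp}\mathbf K$. For $A\subset\mathbf K$ put
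$$A^+=\{\Phi\in\operatorname{comp}\mathbf K\mid \Phi\subset A\}.$$
The *Vietoris topology* is the weakest topology on $\operatorname{comp}\mathbf K$ in which $A^+$ is open for every open $A\subset\mathbf K$ and closed for every closed $A\subset\mathbf K$. Equivalently, it has a subbase consisting of the families $U^+$ and $U^-=\{\Phi\mid\Phi\cap U\ne\varnothing\}$, with $U$ open in $\mathbf K$.

We use three textbook facts [7, 8]. Their standard proofs are recalled for completeness.

(a) *The map $(t,x)\mapsto x(t)$ is continuous on $\mathbf T\times\mathbf K$.*

If $x(t)$ lies in an open set $O$, choose a compact neighbourhood $I$ of $t$ with $x(I)\subset O$. Then $I\times\{x'\mid x'(I)\subset O\}$ is a neighbourhood of $(t,x)$ that is mapped into $O$.

(b) *If $f:P\times Q\to\mathbf R$ is continuous and $Q$ is nonempty and compact, then $m(p)=\min_{q\in Q}f(p,q)$ is continuous.*

The set $\{m<s\}$ is a union of open sets. The set $\{m>s\}$ consists of those $p$ for which $\{p\}\times Q\subset\{f>s\}$, so it is open by the tube lemma.

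(c) *The space $\operatorname{comp}\mathbf K$ is compact* (Vietoris).

By Alexander's subbase lemma it suffices to find a finite subcover of a cover by families $U_i^+$ and $W_j^-$. If $\mathbf K\setminus\bigcup_jW_j$ is nonempty, it is a bundle belonging to no $W_j^-$, so it lies in some $U=U_i$. Otherwise put $U=\varnothing$. Finitely many $W_j$ cover the compact set $\mathbf K\setminus U$, and every bundle either lies in $U$ or meets one of these $W_j$.

**The game problem and its extension.**

Let $\varnothing\ne\mathbf V\subset\operatorname{comp}\mathbf K$. The evader names a bundle $\Phi\in\mathbf V$, and the pursuer answers with a trajectory $x\in\Phi$. For a target $S\subset\mathbf T\times\mathbf X$, the capture time and the value of the game are
$$c_S(x)=\inf\{t\in\mathbf T\mid (t,x(t))\in S\},\qquad C_S=\sup_{\Phi\in\mathbf V}\,\inf_{x\in\Phi}c_S(x),$$
where $\inf\varnothing=\infty$. In the *extended game*, $\mathbf V$ is replaced by its Vietoris closure $\widetilde{\mathbf V}$, and the value is written $\widetilde C_S$.

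For $n\in\mathbf N$, the trajectories that avoid $S$ up to time $n$ form the set
$$E_n(S)=\{x\in\mathbf K\mid (t,x(t))\notin S\ \text{ for all }t\in[0,n]\}.$$
If $c_S(x)>n$ then $x\in E_n(S)$, and if $x\in E_n(S)$ then $c_S(x)\ge n$. Hence
$$C_S=\infty\quad\Longleftrightarrow\quad \mathbf V\cap E_n(S)^+\neq\varnothing\ \text{ for every }n\in\mathbf N.\tag{1}$$

**The abstract pursuit-evasion problem.**

Let $M\subset\mathbf T\times\mathbf X$ be closed. We use the terminology of [5].

The value $C_M=\infty$ is *rough* if $C_{\widetilde M}=\infty$ for some closed set $\widetilde M\subset\mathbf T\times\mathbf X$ with $M\subset\operatorname{int}\widetilde M$.

The value $C_M=\infty$ is *exact* if some $\Phi\in\mathbf V$ *avoids* $M$, that is, $(t,x(t))\notin M$ for all $x\in\Phi$ and $t\in\mathbf T$. Likewise, $\widetilde C_M=\infty$ is exact if some $\Phi\in\widetilde{\mathbf V}$ avoids $M$.

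**Theorem** (Khlopin [5, Theorem 2]). *Let $\mathbf X$ be a metric space, $\mathbf K\subset C(\mathbf T,\mathbf X)$ a compact set, $\mathbf V\subset\operatorname{comp}\mathbf K$ a nonempty family, and $M\subset\mathbf T\times\mathbf X$ a closed set. Then roughness of $C_M=\infty$ in the original game is equivalent to exactness of $\widetilde C_M=\infty$ in the extended game.*

P r o o f. If $M=\varnothing$, both properties hold (take $\widetilde M=\varnothing$). Otherwise let $\delta(t,y)$ be the distance from $(t,y)$ to $M$. This function is continuous and vanishes precisely on $M$.

*Exactness implies roughness.* Let $\Phi\in\widetilde{\mathbf V}$ avoid $M$. Put
$$r(t)=\min_{x\in\Phi}\delta(t,x(t)),\qquad \widetilde M=\{(t,y)\mid \delta(t,y)\le r(t)/2\}.\tag{2}$$
The function $r$ is continuous by (a) and (b), and it is positive because the minimum is attained. So $\widetilde M$ is closed, and its open subset $\{\delta<r/2\}$ contains $M$. By (a) and (b) again, the set
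$$E_n(\widetilde M)=\Big\{x\in\mathbf K\ \Big|\ \min_{t\in[0,n]}\big(\delta(t,x(t))-r(t)/2\big)>0\Big\}$$
is open for each $n$. It contains $\Phi$, since $\delta(t,x(t))\ge r(t)>r(t)/2$ for $x\in\Phi$. Thus $E_n(\widetilde M)^+$ is a neighbourhood of $\Phi$. As $\Phi$ lies in the closure of $\mathbf V$, this neighbourhood meets $\mathbf V$. By (1), $C_{\widetilde M}=\infty$.

*Roughness implies exactness.* Let $C_{\widetilde M}=\infty$ and $M\subset G=\operatorname{int}\widetilde M$. Since $G$ is open, each $E_n(G)$ is closed, being the intersection over $t\in[0,n]$ of the closed sets $\{x\in\mathbf K\mid(t,x(t))\notin G\}$. So the families $\widetilde{\mathbf V}\cap E_n(G)^+$ are closed, and they decrease with $n$. They are nonempty by (1), because $E_n(G)\supset E_n(\widetilde M)$. By (c) they have a common element. This bundle belongs to $\widetilde{\mathbf V}$ and avoids $G$, hence also $M$. $\Box$

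**Example 1** (a linear variant of [5, Example 2]). Take $\mathbf X=\mathbf R$, $M=\mathbf T\times\{0\}$, $x_p(t)=1-pt$, and
$$\mathbf K=\{x_p\mid 0\le p\le1\},\qquad \mathbf V=\{\{x_p\}\mid 0<p\le 1\}.$$
The map $p\mapsto x_p$ is continuous, so $\mathbf K$ is compact and $\{x_0\}\in\widetilde{\mathbf V}$. The bundle $\{x_0\}$ avoids $M$, and (2) gives $\widetilde M=\mathbf T\times[-1/2,1/2]$. The capture times $c_{\widetilde M}(x_p)=1/(2p)$ are indeed unbounded. However, no bundle of $\mathbf V$ avoids $M$.

This example shows the gap mentioned in the introduction. The set $Y$ of trajectories that meet $M$, which the proof in [5] takes to be closed, is here $\mathbf K\setminus\{x_0\}$. It is dense in $\mathbf K$, so no continuous function separates it from $\{x_0\}$. That proof also ends with a single bundle of $\mathbf V$ that evades forever, and here there is none. In the proof above, the bundle of $\mathbf V$ is allowed to depend on $n$.

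**Example 2.** With the same $\mathbf X$ and $M$, let $\mathbf K$ consist of the single trajectory $e^{-t}$, and let $\mathbf V=\{\mathbf K\}$. The value is exact and rough, but every strip $\mathbf T\times[-\varepsilon,\varepsilon]$ with $\varepsilon>0$ is reached in finite time. So the margin in (2) cannot in general be constant.

We also recover Corollaries 1 and 2 of [5].

**Corollary.** *Under the hypotheses of the theorem, suppose that every bundle of $\widetilde{\mathbf V}$ contains a bundle of $\mathbf V$; this holds, in particular, if $\widetilde{\mathbf V}=\mathbf V$. Then roughness and exactness of $C_M=\infty$ in the original game are equivalent.*

Indeed, a subset of a bundle that avoids $M$ also avoids $M$. So $\widetilde{\mathbf V}$ contains a bundle avoiding $M$ if and only if $\mathbf V$ does.

**Remark.** The maximin theorem [5, Theorem 1] was not used above, but its proof is also brief in this notation. Let $c:\mathbf K\to\mathbf R$ be continuous and put $A(\Phi)=\min_{x\in\Phi}c(x)$. For every $s$, the family $\{A>s\}=\{c>s\}^+$ is open and the family $\{A\ge s\}=\{c\ge s\}^+$ is closed, so $A$ is continuous. Since $\mathbf V$ is dense in the compact space $\widetilde{\mathbf V}$, we get $\max_{\widetilde{\mathbf V}}A=\sup_{\mathbf V}A$.

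**REFERENCES**

1. Young L. C. *Lectures on the Calculus of Variations and Optimal Control Theory.* Philadelphia: Saunders, 1969.
2. Warga J. *Optimal Control of Differential and Functional Equations.* New York: Academic Press, 1972.
3. Krasovskii N. N., Subbotin A. I. *Positional Differential Games.* Moscow: Nauka, 1974 (in Russian).
4. Chentsov A. G., Khlopin D. V. Some constructions of extension of game problems with information discrimination // Problemy Upravleniya i Informatiki. 2000. No. 5. P. 5–17 (in Russian).
5. Khlopin D. V. On extension of conflict control problems on infinite horizon // Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki. 2011. No. 1. P. 105–112 (in Russian). Our numbering and comments refer to the version arXiv:1012.3579.
6. Ingalls B., Sontag E. D., Wang Y. An infinite-time relaxation theorem for differential inclusions // Proc. Amer. Math. Soc. 2003. Vol. 131. P. 487–499. arXiv:math/0105214.
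7. Engelking R. *General Topology.* Berlin: Heldermann, 1989.
8. Michael E. Topologies on spaces of subsets // Trans. Amer. Math. Soc. 1951. Vol. 71. P. 152–182.

Mathematical Subject Classifications: 49N70, 49N75, 49K40
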